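# Masking, Resampling, and Phase Transitions in Stochastic Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion sampler can be built from any process that gradually reveals a sample. A common design rule is to pick a process along which the posterior has no phase transition. We ask how far the best choice can go, for the mean-field spin glass with interactions of even order $p$ on an alphabet of $q$ letters. We obtain three results: $(i)$ Arbitrary disorder-independent observations, however nonlinear or nonlocal, obey the same overlap constraints as coordinatewise channels; $(ii)$ The optimal threshold is determined to leading order as $pq\to\infty$. Masking attains it if $q\ge p$, uniform resampling attains it if $q\le p$, and the Gaussian process misses it by a diverging factor; $(iii)$ Up to this threshold, one can sample in polynomial time with small normalized Hamming error.

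## 1 Introduction

### 1.1 Choosing an observation process

Montanari [Mon23] attaches a sampling scheme to every *observation process*. This is a family $(Y_t)$ of noisy observations of a sample $x$, in which earlier observations are degraded versions of later ones and the whole path determines $x$. Three of his dozen examples are:

- The *erasure process* (masked diffusion): $Y_{t,i}=x_i$ with probability $t$, and $Y_{t,i}=*$ otherwise.
- The *symmetric process* (uniform discrete diffusion): $Y_{t,i}=x_i$ with probability $t$, and $Y_{t,i}$ is a uniform letter otherwise.
- The *isotropic Gaussian process*: $Y_t=tx+W_t$, with $W$ a Brownian motion.

Others observe linear measurements, half-spaces or Gram matrices, and any two can be combined. He recommends using this freedom to avoid phase transitions. The definition is so permissive that one might hope this is always possible. We ask:

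> *Over all observation processes, down to which temperature can a phase transition be avoided, and how does the best process depend on the alphabet?*

### 1.2 The model

Fix $q\ge2$ and an even $p\ge2$, and put $\kappa=q/(q-1)$. Identify the letter $a\in[q]$ with the unit vector $v_a=\sqrt\kappa\,(e_a-\mathbf 1/q)$, and let $\Omega=\{v_1,\dots,v_q\}^n$. We write $\langle x,y\rangle=\frac1n\sum_i x_i\cdot y_i$ and $|x|^2=\langle x,x\rangle$. On $\Omega$ we have $\langle x,y\rangle=1-\kappa\,d(x,y)$, where $d$ is the normalized Hamming distance.

Let $G\in(\mathbb R^{nq})^{\otimes p}$ have i.i.d. standard normal entries. The target is
$$\mu_G(x)=\frac{e^{H(x)}}{Z},\qquad H(x)=\beta\,n^{-(p-1)/2}\,G\cdot x^{\otimes p},\qquad x\in\Omega .$$
Thus $\mathbb EH(x)H(y)=n\xi(\langle x,y\rangle)$ with $\xi(r)=\beta^2r^p$. The case $q=2$ is the Ising $p$-spin model. We measure the interaction strength by
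$$\Gamma=\kappa p\beta^2 .$$
We work in the annealed regime, meaning that
$$\tfrac1n\,\mathbb E\log(Z/\mathbb EZ)\to0. \tag{A}$$
If $pq$ is large, (A) holds up to $3/2$ times the optimal threshold $\Gamma_*$ defined below (Appendix A).

An observation $Y$ of $x\sim\mu_G$ is *oblivious* if its conditional law given $(G,x)$ does not depend on $G$. It may depend arbitrarily on $n,p,q,\beta$. All the examples of [Mon23] are oblivious, unless their parameters are chosen by looking at $G$.

Let $x'$ be a fresh sample from the posterior given $(G,Y)$, and let $R=\langle x,x'\rangle$. The normalized minimum mean square error (MMSE) is $1-\mathbb ER$.

**Definition 1.1.** A sequence of observation processes *avoids phase transitions* if, for every $r\in[0,1)$, there are times $t_n$ at which $|R|\to r$ in probability. It *has a gap* if there are a nonempty open interval $I\subset(0,1)$ and $c>0$ such that $\sup_t\mathbb P(|R|\in I)\le e^{-cn}$ for all large $n$.

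A gap is a first-order transition: the overlap moves from one side of $I$ to the other without visiting it. No change of time removes it.

### 1.3 Results

Set
$$\Gamma_{\rm er}=2\log q,\qquad \Gamma_{\rm sym}=\min\{2\log p,\ \log pq\},$$
$$\Gamma_*=\max\{\Gamma_{\rm er},\Gamma_{\rm sym}\}=\max\{2\log q,\ \log pq\}.$$

**Theorem 1.** *For each $\varepsilon\in(0,1/2]$ there is $C=C(\varepsilon)$ such that the following hold for all $p,q$ and $\beta>0$ satisfying (A).*

*(a) The erasure process avoids phase transitions if $\Gamma\le(1-\varepsilon)\Gamma_{\rm er}-C$. It has a gap if $\Gamma\ge(1+\varepsilon)\Gamma_{\rm er}+C$.*

*(b) The same holds for the symmetric process, with $\Gamma_{\rm sym}$ in place of $\Gamma_{\rm er}$.*

*(c) The isotropic Gaussian process has a gap if $\Gamma\ge C\sqrt{\log pq}$.*

*(d) Every oblivious process has a gap if $\Gamma\ge(1+\varepsilon)\Gamma_*+C$.*

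*(e) Every process, oblivious or not, has a gap if $\Gamma\ge(1+\varepsilon)\Gamma_{\rm er}+C\log p$.*

In (d) and (e), one interval $I$ works for all processes. For fixed $p$ and large $q$, the symmetric process fails at $\Gamma=O(1)$ and the Gaussian process at $\Gamma=O(\sqrt{\log q})$. Masking survives until $\Gamma\approx2\log q$, and no observation process of any kind goes further at leading order.

**Theorem 2.** *Suppose $\Gamma\le(1-\varepsilon)\Gamma_*-C$, with $C$ as above. For every $\delta_0>0$ there is a randomized algorithm, with input $G$ and running time polynomial in $n$, whose output $\hat x$ can be coupled with $x\sim\mu_G$ so that $\limsup_n\mathbb E\,d(x,\hat x)\le\delta_0$.*

Section 2 reviews earlier work. Section 3 reduces general observations to a one-letter problem, and Section 4 treats the three examples. Sections 5 and 6 prove (d) and (e). The appendices verify (A) and prove Theorem 2.

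## 2 Literature overview

Phase transitions along sampling processes have been studied for particular families of processes.

- For sequential sampling they were identified in [MRS07]. Ghio, Dandi, Krzakala and Zdeborová [GDKZ23] computed phase diagrams for the Gaussian and erasure processes. In their $3$-spin models the Gaussian process is slightly better. Theorem 1 shows that large alphabets reverse this order by an unbounded factor.
- Continuous and masked diffusions are compared on random constraint satisfaction problems in [BGKM26]. Separations concerning parallelism appear in [CW26].
- El Alaoui, Montanari and Sellke [EMS23] sample Ising spin glasses with the Gaussian process, under the guarantee used in Theorem 2. They suggest that another localization scheme might circumvent its phase transition.
- The closest result is due to Huang, Montanari and Pham [HMP24]. For spherical spin glasses, they show that the Gaussian threshold is optimal within a class of generalized stochastic localization processes. We allow all observation processes, and find that the Gaussian one is far from optimal on finite alphabets.

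The proofs borrow several ideas. Lemma 3.2 is Guerra's interpolation [Gue03], as used for spiked models in [LML+17, EK18]. The transfer from the planted model follows [AC08]. Lemma 3.3 uses extrinsic information, as in coding theory [MMRU09]. Section 6 adapts the soft overlap gap argument of [ElA24]. Appendix B follows the strategy of [EMS23], including its penalized TAP functional. It draws on the use of Gaussian comparison for TAP convexity in [CFM23, Cel24] and on Subag's many-replica argument [Sub18].

## 3 General observation processes

### 3.1 A one-letter problem

Let $\pi$ be a probability vector on $[q]$. Draw $X\sim\pi$ and observe $y=\gamma e_X+\sqrt\gamma\,z$, with $z\sim\mathsf N(0,I_q)$. The posterior is $b_a\propto\pi_ae^{y_a}$. Define
$$S_\pi(\gamma)=\mathbb E\|b\|_2^2,\qquad \psi_\pi=\kappa(1-S_\pi),\qquad \chi_\pi=-\psi_\pi'=\kappa\,\mathbb E\|\operatorname{diag}(b)-bb^{\sf T}\|_F^2 .$$
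Here $\psi_\pi$ is the MMSE of $v_X$, and the last identity is the usual formula for its derivative [PP09]. From $\sum b_a^3\ge(\sum b_a^2)^2$ and Jensen's inequality,
$$\chi_\pi\le S_\pi\psi_\pi\le1. \tag{3.1}$$

For a law $\Pi$ on probability vectors, let $\psi_\Pi,\chi_\Pi$ be the averages over $\pi\sim\Pi$. For $r\in[0,1]$, set
$$\gamma(r)=\Gamma r^{p-1},\qquad g_\Pi(r)=1-r-\psi_\Pi(\gamma(r)),\qquad \Phi_\Pi(r)=\frac12\int_0^r\xi''(s)\,g_\Pi(s)\,ds,$$
$$J(r)=\min_\Pi\Big\{\max_s\Phi_\Pi(s)-\Phi_\Pi(r)\Big\}.$$
The minimum is attained by weak compactness. The functions $\Phi_\Pi$ are uniformly Lipschitz, so $J$ is continuous.

A *coordinatewise* observation passes each $x_i$ independently through a fixed channel. Its *type* $\Pi$ is the law of the posterior of a uniform letter given the channel output. Every $\Pi$ becomes a type after a uniformly random relabeling of the letters, which leaves $\psi_\Pi$ unchanged.

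**Proposition 3.1.** *Assume (A). For each $\delta>0$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$:*

*(i) Every oblivious observation satisfies $\mathbb P(J(|R|)\ge\delta)\le e^{-cn}$.*

*(ii) Every coordinatewise observation, of type $\Pi$, satisfies $\mathbb P(\Phi_\Pi(|R|)\le\max\Phi_\Pi-\delta)\le e^{-cn}$.*

Thus an arbitrary oblivious observation can only produce overlaps that maximize the potential of some coordinatewise channel.

### 3.2 Proof of Proposition 3.1

Call an event *overwhelming* if its complement has exponentially small probability. In the *planted model* $\mathbb P_*$, the vector $x$ is uniform on $\Omega$ and
$$H(\sigma)=\tilde H(\sigma)+n\xi(\langle x,\sigma\rangle),$$
where $\tilde H$ is an independent copy of the original Hamiltonian. The observation is drawn from the same channel as before.

The density of $\mathbb P_*$ with respect to $\mathbb P$ is $L=Z/\mathbb EZ$, so every event $E$ satisfies
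$$\mathbb P(E)\le\mathbb P(L<e^{-\delta n})+e^{\delta n}\,\mathbb P_*(E).$$
Under (A), Gaussian concentration makes the first term exponentially small for each $\delta>0$. Overwhelming events therefore transfer from $\mathbb P_*$ to $\mathbb P$.

We now work under $\mathbb P_*$, where (A) is not needed. Given $Y$, the vector $x$ has some law $\nu$ and is independent of $\tilde H$. The posterior is proportional to $\nu e^H$. For $B\subseteq\Omega$, $r\in[0,1]$ and $\ell=\xi'(r)$, define
$$f_\nu(x;B)=\frac1n\mathbb E\log\sum_{\sigma\in B}\nu(\sigma)\,e^{\tilde H(\sigma)+n\xi(\langle x,\sigma\rangle)-n\xi(1)/2},$$
$$\phi_\nu(x;r)=\frac1n\mathbb E\log\sum_{\sigma}\nu(\sigma)\,e^{n\langle\ell x+\sqrt\ell z,\sigma\rangle-n\ell/2}+\frac{\xi(r)-r\ell}{2},$$
with $z$ standard normal. Let $\phi_\nu(r)=\mathbb E_{x\sim\nu}\phi_\nu(x;r)$ and $B_s(x)=\{\sigma:\langle x,\sigma\rangle=s\}$.

Observing $\ell v_X+\sqrt\ell z$ is equivalent to the channel of Section 3.1 at $\gamma=\kappa\ell=\gamma(r)$. Let $M_\nu(\gamma)$ be the normalized MMSE of $x\sim\nu$ when all coordinates pass through that channel. The I-MMSE identity [GSV05] reads
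$$\phi_\nu(r)=\frac12\int_0^r\xi''(s)\big[1-s-M_\nu(\gamma(s))\big]ds. \tag{3.2}$$

**Lemma 3.2.** *For all laws $\nu,\nu'$ on $\Omega$ and all $r\in[0,1]$:*

*(i) $\mathbb E_{x\sim\nu}f_\nu(x;\Omega)\ge\phi_\nu(r)$.*

*(ii) $f_\nu(x;B_{\pm r}(x))\le\phi_\nu(\pm x;r)$ for every $x\in\Omega$.*

*(iii) $\mathbb E_{x\sim\nu'}\phi_\nu(\pm x;r)\le\phi_{\nu'}(r)$.*

*Proof.* Interpolate between the two exponents, using $u\xi$ in the first and $(1-u)\ell$ in the second. By Gaussian integration by parts, the $u$-derivative of the free energy is the expectation of
$$D(\langle x,\sigma\rangle)-\tfrac12D(\langle\sigma,\sigma'\rangle),\qquad D(s)=\xi(s)-\ell s,$$
where $\sigma,\sigma'$ are independent samples from the interpolating measure. Convexity of $\xi$ gives $D\ge D(r)$.

In (i), the interpolating measure is a posterior of $x$, so the two overlaps have the same law. The derivative is then at least $D(r)/2$.

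In (ii) with the plus sign, $\langle x,\sigma\rangle=r$, so the derivative is at most $D(r)/2$. We then drop the restriction on $\sigma$ at $u=0$. The minus sign follows on replacing $x$ by $-x$, since $\xi$ is even.

For (iii), the sum defining $\phi_\nu$ is the likelihood ratio, against pure noise, of the channel output with input law $\nu$. The claim with the plus sign is therefore nonnegativity of relative entropy. For the minus sign, apply the same argument to the image of $\nu$ under $\sigma\mapsto-\sigma$. ∎

**Lemma 3.3.** *For every $\nu$ and $r$, we have $\max_s\phi_\nu(s)-\phi_\nu(r)\ge J(r)$.*

*Proof.* Draw $x\sim\nu$ and a uniform index $i$. Observe all coordinates other than $i$ at level $\gamma(r)$, and let $\Pi$ be the law of the resulting posterior of $x_i$. Then $\psi_\Pi(\gamma)$ is the MMSE of $x_i$ when it is observed at level $\gamma$ and the others at level $\gamma(r)$.

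By data processing, $M_\nu(\gamma)\le\psi_\Pi(\gamma)$ for $\gamma\ge\gamma(r)$, and the reverse holds for $\gamma\le\gamma(r)$. So (3.2) gives $\phi_\nu(s)-\phi_\nu(r)\ge\Phi_\Pi(s)-\Phi_\Pi(r)$ for all $s$. ∎

*Proof of Proposition 3.1(i).* For general $\nu$, the free energy need not concentrate with respect to $x$. We get around this by conditioning the prior on the bad set. Fix $r$ and a sign, and let
$$A=\{x:\ f_\nu(x;B_{\pm r}(x))\ge f_\nu(x;\Omega)-J(r)/2\}.$$
If $\nu(A)>0$, put $\nu'=\nu(\cdot\,|A)$. Since $\nu\ge\nu(A)\nu'$, Lemma 3.2 gives
$$\max_s\phi_{\nu'}(s)+\frac{\log\nu(A)}n\le\mathbb E_{\nu'}f_\nu(x;\Omega)\le\mathbb E_{\nu'}f_\nu(x;B_{\pm r}(x))+\frac{J(r)}2\le\phi_{\nu'}(r)+\frac{J(r)}2 .$$
By Lemma 3.3, $\nu(A)\le e^{-nJ(r)/2}$.

Now take $x\notin A$. If the posterior mass of $B_{\pm r}(x)$ is not zero, its logarithm has mean at most $-nJ(r)/2$ and is a $2\beta\sqrt n$-Lipschitz function of the Gaussian disorder. Hence
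$$\mathbb P_*(R=\pm r\mid Y)\le e^{-nJ(r)/2}+e^{-nJ(r)/4}+e^{-nJ(r)^2/(128\beta^2)} .$$
Sum over the $n+1$ possible overlaps. ∎

*Proof of Proposition 3.1(ii).* Here $\nu=\bigotimes_i\pi_i$, with $(\pi_i,x_i)$ i.i.d. So $\phi_\nu(\pm x;r)$ is an average of i.i.d. terms, bounded uniformly in $\Pi$ and $r$. Its mean is $\Phi_\Pi(r)$ for the plus sign, and at most $\Phi_\Pi(r)$ for the minus sign.

Let $s$ maximize $\Phi_\Pi$, fix $\eta>0$, and let $A=\{x:f_\nu(x;\Omega)<\phi_\nu(x;s)-\eta\}$. Conditioning as above gives
$$\phi_{\nu'}(s)+\tfrac1n\log\nu(A)\le\mathbb E_{\nu'}f_\nu(x;\Omega)\le\phi_{\nu'}(s)-\eta,$$
so $\nu(A)\le e^{-\eta n}$. By Hoeffding's inequality, the following event is therefore overwhelming:
$$f_\nu(x;\Omega)\ge\max\Phi_\Pi-2\eta,\qquad f_\nu(x;B_{\pm r}(x))\le\Phi_\Pi(r)+\eta\quad\text{for all }r .$$
Gaussian concentration finishes the proof. It also shows that, with overwhelming probability,
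$$\Big|\frac1n\log\sum_\sigma\nu(\sigma)e^{H(\sigma)}-\frac{\xi(1)}2-\max\Phi_\Pi\Big|\le4\eta . \tag{3.3}$$
∎

### 3.3 Three criteria

For the three processes of Section 1.1, write $\psi_t,\chi_t,g_t,\Phi_t$ for the functions attached to the type $\Pi_t$ at time $t$. The subscript $0$ refers to the uniform prior. Each family $(\Pi_t)$ is continuous and compact, if we include $t=\infty$ in the Gaussian case.

By Proposition 3.1, such a process has a gap as soon as some $r\in(0,1)$ maximizes no $\Phi_t$. If $r$ maximizes no $\Phi_\Pi$ at all, then every oblivious process has a gap.

Call $\Pi$ *stable* if
$$\lambda:=\gamma'(r)\,\chi_\Pi(\gamma(r))<1\quad\text{at every zero }r\in[0,1]\text{ of }g_\Pi .$$
A zero at $r=1$ has $\lambda=0$. At any other zero we have $\psi_\Pi=1-r$. Since $(p-1)r^{p-2}(1-r)\le1$, this gives
$$\lambda\le\Gamma\,\chi_\Pi(\gamma(r))/\psi_\Pi(\gamma(r)). \tag{3.4}$$

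**Lemma 3.4.** *(i) If all types of the erasure or symmetric process are stable, then (A) holds and that process avoids phase transitions.*

*(ii) If $g_t(r_1)<0<g_t(r_2)$ for some $t$ and $r_1<r_2$, then some $r\in(r_1,r_2)$ maximizes no $\Phi_{t'}$.*

*(iii) Let $\theta\in(0,1/2]$, $r=1-\theta/p$ and $\gamma=\gamma(r)$, so that $\gamma\ge(1-\theta)\Gamma$. If $r$ maximizes $\Phi_\Pi$, then*
$$\psi_\Pi(\gamma)=\theta/p\qquad\text{and}\qquad\psi_\Pi\big((1+\theta/8)\gamma\big)>\theta/(4p).$$

*Proof.* (i) We have $g_t(0)\ge0\ge g_t(1)$, and $g_t'=\lambda-1<0$ at each zero. So $g_t$ has a single zero $r_t$, which is the unique maximizer of $\Phi_t$. It moves continuously from $r_0=0$ to $r_1=1$. In particular $\max\Phi_0=0$, which implies (A) by Appendix A. Now apply Proposition 3.1(ii).

(ii) Let $r$ minimize $\Phi_t$ on $[r_1,r_2]$. Both endpoints have strictly larger values. Since $g_{t'}$ increases with $t'$, the point $r_2$ beats $r$ for all $t'\ge t$, and $r_1$ beats $r$ for all $t'\le t$.

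(iii) The equality is stationarity. Put $\Delta=\theta/p$ and suppose the inequality fails. On $[r,r+\Delta/4]$ we have $g_\Pi(s)\ge-(s-r)$. On $[r+\Delta/4,r+\Delta/2]$ we have $\gamma(s)\ge(1+\theta/8)\gamma$, so $g_\Pi(s)\ge\Delta/4$. As $\xi''$ is positive and nondecreasing, $\Phi_\Pi(r+\Delta/2)>\Phi_\Pi(r)$, a contradiction. ∎

## 4 Three examples of sampling schemes

Let $P_\pi(\gamma)=\mathbb E[1-\max_ab_a]$ be the least probability of error in guessing $X$. Then
$$\kappa P_\pi\le\psi_\pi\le2\kappa P_\pi . \tag{4.1}$$

**Lemma 4.1.** *Let $z_0,\dots,z_k$ be independent standard normals, and put $u(d)=\mathbb P(\exists j\ge1:\ z_j-z_0\ge d_j)$. There is an absolute constant $C_0$ such that, if $u(d)\le31/32$ and $d_j'\ge d_j+C_0$ for all $j$, then $u(d')\le u(d)/32$.*

*Proof.* The complementary event for $d'$ contains the $C_0/\sqrt2$-neighborhood of the one for $d$. Write $u(d)=\mathsf Q(w)$, where $\mathsf Q$ is the Gaussian tail, so that $w\ge-2$. Gaussian isoperimetry gives $u(d')\le\mathsf Q(w+C_0/\sqrt2)$. By log-concavity of $\mathsf Q$, we get $u(d')/u(d)\le\mathsf Q(-2+C_0/\sqrt2)/\mathsf Q(-2)$. ∎

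For the uniform prior, $P_0(\gamma)=u(\sqrt\gamma,\dots,\sqrt\gamma)$. Hence
$$P_0(\gamma)\le\tfrac{31}{32}\ \text{ and }\ \sqrt{\gamma'}\ge\sqrt\gamma+C_0\quad\Longrightarrow\quad\psi_0(\gamma')\le\psi_0(\gamma)/16 . \tag{4.2}$$

### 4.1 The erasure process

Here $\psi_t=(1-t)\psi_0$ and $\chi_t=(1-t)\chi_0$. By (3.1) and (3.4), $\lambda\le\Gamma S_0(\Gamma)$.

We have $S_0=\mathbb Eb_X$. Let $L_a=e^{y_a-\gamma/2}$ be the likelihood ratio of the letter $a$ against pure noise. A change of measure gives $\mathbb E[b_X;\,L_X\le\tau]\le\tau/q$. Moreover $\log L_X\sim\mathsf N(\gamma/2,\gamma)$. Taking $\tau=q^{1-\varepsilon/2}$, we obtain
$$S_0(\gamma)\le2q^{-\varepsilon^2/16}\qquad\text{for }\gamma\le2(1-\varepsilon)\log q. \tag{4.3}$$
The condition $0<\Gamma\le(1-\varepsilon)\Gamma_{\rm er}-C$ forces $q$ to be large. So $\lambda<1$, and Lemma 3.4(i) applies.

Conversely, let $\Gamma\ge(1+\varepsilon)\Gamma_{\rm er}+C$, and take $\theta=\varepsilon/4$ in Lemma 3.4(iii). Then $\gamma\ge2\log q+C/2$. The guess is correct when $z_X\ge0$ and all other $z_j$ are below $\sqrt{2\log q}$, so $P_0(\gamma)\le3/4$. By (4.2), $\psi_t((1+\theta/8)\gamma)\le\psi_t(\gamma)/16$ for every $t$. Thus $1-\theta/p$ maximizes no $\Phi_t$. This proves Theorem 1(a).

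### 4.2 The isotropic Gaussian process

Here $\psi_t(\gamma)=\psi_0(\gamma+\kappa t)$. Take $\theta=1/2$, suppose that $r=1-1/(2p)$ maximizes $\Phi_t$, and put $s=\gamma(r)+\kappa t$. Then $\psi_0(s)=1/(2p)$, so $P_0(s)\le1/4$. A union bound gives $\psi_0(s)\le2qe^{-s/4}$, so $s\le4\log(4pq)$.

If $\Gamma\ge C\sqrt{\log pq}$, it follows that $\sqrt{s+\gamma(r)/16}\ge\sqrt s+C_0$. Now (4.2) contradicts Lemma 3.4(iii). This proves Theorem 1(c).

### 4.3 The symmetric process

Label the observed letter $1$. The other letters share the prior mass $\eta=(1-t)/\kappa$ equally. Let $w=1-b_1$, so that $\mathbb Ew=\eta$. We need two estimates.

**Wrong letters go unnoticed at low $\gamma$.** Suppose $\gamma\le(1-\varepsilon)\Gamma_{\rm sym}$ and $1-t\le p^{-1+\varepsilon/2}\le1/2$. We have $\mathbb Ew^2=\eta\,\mathbb E[w\mid X=2]$. Given $X=2$,
$$\frac w{1-w}\le\frac{2\eta}{q-1}\Big(e^{\gamma+\sqrt\gamma z_2}+\sum_{j\ge3}e^{\sqrt\gamma z_j}\Big)e^{-\sqrt\gamma z_1}.$$
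Use $w\le(w/(1-w))^s$ with $s=\varepsilon/8$, subadditivity of $u\mapsto u^s$, and Jensen's inequality on the sum over $j\ge3$. Since $e^\gamma/q$ and $e^{\gamma/2}$ are both at most $p^{1-\varepsilon}$,
$$\mathbb E[w\mid X=2]\le e^{s^2\gamma}\big[(4\eta e^\gamma/q)^s+(2\eta e^{\gamma/2})^s\big]\le8p^{-\varepsilon^2/32}.$$
The trace of $\operatorname{diag}(b)-bb^{\sf T}$ lies in $[2w-2w^2,2w]$ and bounds its Frobenius norm. So, uniformly as $p\to\infty$,
$$\psi_t(\gamma)=(2-o(1))(1-t),\qquad\chi_t(\gamma)\le32p^{-\varepsilon^2/32}(1-t). \tag{4.4}$$

**Wrong letters are detected at high $\gamma$.** We always have $1-\|b\|_2^2\le w+w(1-w)$. The quantity $\mathbb Ew(1-w)$ is the MMSE of $\mathbf 1_{X=1}$, so it only grows if we use $y_1$ alone. For that binary problem, bound $w(1-w)$ by $w^{1-s}(1-w)^s$ and integrate. This gives, for all $s\in(0,1)$,
$$\psi_t(\gamma)\le1-t+\kappa\,\eta^{1-s}e^{-s(1-s)\gamma/2}. \tag{4.5}$$

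*Proof of Theorem 1(b).* If $0<\Gamma\le(1-\varepsilon)\Gamma_{\rm sym}-C$, then $p$ is large and $\Gamma\le2\log p$. Let $r$ be a zero of $g_t$. When $1-t\le p^{-1+\varepsilon/2}$, (3.4) and (4.4) give $\lambda=o(1)$. Otherwise, monotonicity in $t$ and (4.4) give $1-r\ge p^{-1+\varepsilon/2}$, so $\lambda\le p\Gamma r^{p-2}=o(1)$. Lemma 3.4(i) applies.

Now let $\Gamma\ge(1+\varepsilon)\Gamma_{\rm sym}+C$. By part (d), proved independently in Section 5, we may assume that $q>p$ and that $\Gamma\le3\log q+C_1$ for an absolute constant $C_1$. We check the hypothesis of Lemma 3.4(ii) in two cases.

*Case $\Gamma\le p$.* Then $p$ is large. Let $\gamma_1=2(1-\delta)\log p$, $\gamma_2=2(1+\delta)\log p$, and $l_j=\log(\Gamma/\gamma_j)$. For $\delta$ small in terms of $\varepsilon$, we have $0<c(\varepsilon)\le l_2\le\log p$ and $l_1\le1.4\,l_2$. The solutions of $\gamma(r_j)=\gamma_j$ satisfy $1-r_j=(1+o(1))\,l_j/p$.

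Choose $1-t=3l_2/(4p)$. Apply (4.4) with $\delta$ in place of $\varepsilon$, and (4.5) with $(1-s)(1+\delta)>1$. This gives
$$\psi_t(\gamma_1)=\big(\tfrac32-o(1)\big)\frac{l_2}p>1-r_1,\qquad\psi_t(\gamma_2)\le\big(\tfrac34+o(1)\big)\frac{l_2}p<1-r_2 .$$

*Case $\Gamma>p$.* Let $r_1=(10\Gamma)^{-1/(p-1)}$, $t=r_1^{0.6}$ and $r_2=r_1^{0.7}$. Then $\gamma(r_1)=1/10$ and $\gamma(r_2)\ge\Gamma^{0.3}/10$. Also $r_1\ge1/(10\Gamma)$ and $1-r_1\ge1/p\ge1/\Gamma$. By (4.5) with $s=1/2$,
$$g_t(r_2)\ge t-r_2-2e^{-\gamma(r_2)/8}\ge\frac1{100\Gamma^2}-2e^{-\Gamma^{0.3}/80}>0 .$$

For $r_1$, put $u=1-\psi_t$, so that $u(0)=t^2$. By (3.1), $u'\le(u+1/q)(1-u)$. Since $q\ge e^{(\Gamma-C_1)/3}$, we have $qt^2\ge2$, and so $\log(u/(1-u))$ has derivative at most $3/2$. Therefore
$$\frac1{u(1/10)}-1\ge e^{-0.15}\big(r_1^{-1.2}-1\big)\ge1.2\,e^{-0.15}\big(r_1^{-1}-1\big)>r_1^{-1}-1 .$$
This says that $g_t(r_1)=u(1/10)-r_1<0$. ∎

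## 5 The role of the alphabet: No oblivious scheme does better

By Lemma 3.4(iii), a process without a gap needs priors whose estimation error hardly decreases as $\gamma$ grows. Section 4 found two kinds: erased letters that cannot yet be recovered, and rare wrong letters that cannot yet be noticed. The next inequality shows that no prior improves on these two.

**Lemma 5.1.** *For $\theta,\delta\in(0,1/2)$ there is $\gamma_0$ such that, for all $\gamma\ge\gamma_0$, all $q$ and all priors $\pi$ on $[q]$,*
$$P_\pi\big((1+\theta/8)\gamma\big)\le\Big(\frac1{32}+3qe^{-(1/2-\delta)\gamma}\Big)P_\pi(\gamma)+qe^{-(1-\delta)\gamma}.$$

*Proof.* Let $N(u)=\#\{j:\log\pi_j+\sqrt\gamma z_j\ge u\}$, and fix the least $u\ge0$ with $\mathbb EN(u)\le2$. The indicators in $N(u)$ are independent, and each has mean at most $1/2$. Since $1-s\ge4^{-s}$ on $[0,1/2]$, we get $\mathbb P(N(u)=0)\ge1/16$.

If $u>0$, then $\mathbb EN(u)=2$ and $\operatorname{Var}N(u)\le2$. Cantelli's inequality gives $\mathbb P(N(u)\ge2)\ge1/3$. Changing measure to pure noise,
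$$P_\pi(\gamma)=e^{-\gamma/2}\,\mathbb E\Big[\sum_j\pi_je^{\sqrt\gamma z_j}-\max_j\pi_je^{\sqrt\gamma z_j}\Big]\ge\tfrac13e^{u-\gamma/2}.$$
So in all cases $e^u\le1+3e^{\gamma/2}P_\pi(\gamma)$.

Call a letter $a$ *heavy* if $\log\pi_a\ge u-(1-\delta)\gamma$. The remaining letters have total mass at most
$$qe^{u-(1-\delta)\gamma}\le qe^{-(1-\delta)\gamma}+3qe^{-(1/2-\delta)\gamma}P_\pi(\gamma). \tag{5.1}$$

Consider the decoder that outputs the heavy letter of largest posterior probability. At level $\gamma'\ge\gamma$, given a heavy input $a$, it errs exactly when
$$z_j-z_a\ge d_j(\gamma'):=\sqrt{\gamma'}+\frac{\log(\pi_a/\pi_j)}{\sqrt{\gamma'}}\quad\text{for some heavy }j\ne a .$$
At $\gamma'=\gamma$, it is correct whenever $z_a\ge0$ and no $j\ne a$ is counted in $N(u)$. This has probability at least $1/32$.

Heavy letters satisfy $|\log(\pi_a/\pi_j)|\le(1-\delta)\gamma$. Hence $d_j(\gamma')-d_j(\gamma)\ge\delta(\sqrt{\gamma'}-\sqrt\gamma)$, which exceeds $C_0$ when $\gamma'=(1+\theta/8)\gamma$ and $\gamma$ is large. By Lemma 4.1, the error given $a$ at this level is at most $1/32$ of its value at level $\gamma$. That value is at most the error of the optimal decoder given $a$, which faces more competing letters. Sum over heavy $a$ with weights $\pi_a$, and add (5.1). ∎

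*Proof of Theorem 1(d).* Take $\theta=\varepsilon/4$, $\delta=\varepsilon/8$ and $\gamma=\gamma(1-\theta/p)\ge(1+\varepsilon/2)\Gamma_*+C/2$. Then
$$qe^{-(1/2-\delta)\gamma}\le e^{-C/8},\qquad qe^{-(1-\delta)\gamma}\le e^{-C/4}/p .$$
For large $C$, Lemma 5.1 and (4.1) give, for every $\Pi$,
$$\psi_\Pi\big((1+\theta/8)\gamma\big)\le\frac{\psi_\Pi(\gamma)}8+\frac\theta{8p}.$$
By Lemma 3.4(iii), the point $1-\theta/p$ maximizes no $\Phi_\Pi$. ∎

## 6 The role of the disorder: Processes that see the Hamiltonian

*Proof of Theorem 1(e).* Let $\theta=\varepsilon/8$ and $I=(1-\theta/p,\,1-\theta/(2p))$. In the planted model, take a possible overlap $r=1-\kappa d\in I$. Then $d\ge\theta/(4p)$.

The variables $M_i=\max_{j\ne x_i}z_{ij}-z_{i,x_i}$ are independent. They have mean at most $\sqrt{2\log q}$ and are sub-Gaussian with variance proxy $2$. Since $\xi(1)-\xi(s)\le\xi'(1)(1-s)$, the Sudakov–Fernique inequality gives
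$$\mathbb E\max_{\sigma\in B_r(x)}\frac{\tilde H(\sigma)}n\le\frac{\sqrt\Gamma}n\,\mathbb E\max_{|A|=dn}\sum_{i\in A}M_i\le d\sqrt\Gamma\Big(\sqrt{2\log q}+2\sqrt{\log(e/d)}\Big).$$
On the other hand, $\xi(1)-\xi(r)\ge(1-\theta)\Gamma d$. Under the hypothesis of (e), this exceeds the last display by some $c>0$, uniformly on $I$.

By Gaussian concentration, two events are then overwhelming:

- Every $\sigma$ with $|\langle x,\sigma\rangle|\in I$ has $H(\sigma)/n<\xi(1)-c/2$. (Overlaps in $-I$ occur only for $q=2$, where we use $H(-\sigma)=H(\sigma)$.)
- $H(x)/n>\xi(1)-c/2$.

Both transfer to $\mathbb P$. For any observation whatsoever, $(G,x')$ has the same law as $(G,x)$. So the second event is also overwhelming for $x'$, and with the first it forces $|R|\notin I$. ∎

## 7 On the choice of the scheme

**Compare the alphabet size with the interaction order.** Once all but about a $1/p$ fraction of the letters are right, the Hamiltonian gives each site side information of strength about $\Gamma$. A transition occurs when this information starts to repair the remaining errors. Recovering an erased letter takes strength $\Gamma_{\rm er}$, and noticing a wrong one takes $\Gamma_{\rm sym}$. The better process is the one whose errors are harder to repair.

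**Limits of the results.** Proposition 3.1 holds for every $q$ and every even $p$, but the thresholds in Theorem 1 are sharp only to leading order. A gap is a statement about posteriors, and we do not deduce a computational lower bound from it. When $\log p$ is not small compared with $\log q$, we do not determine what disorder-dependent processes can achieve.

## Appendix A. The annealed regime

**If $\max\Phi_0=0$, then (A) holds.** By (3.3) with no observation, $\mathbb P_*(L\le e^{\delta n})\to1$ for each $\delta>0$. Also $\mathbb P_*(L<1/2)\le1/2$. Hence $\mathbb P(L\ge1/2)\ge e^{-\delta n}/4$ for large $n$. Gaussian concentration of $\log L$ then gives $\liminf\frac1n\mathbb E\log L\ge0$. The reverse inequality is Jensen's.

**If $pq$ is large and $\Gamma\le\frac32\Gamma_*$, then (A) holds.** We have $r^p\le r^2$ on $[-1,1]$, with equality at $1$. By Gaussian interpolation, $\mathbb E\log Z$ is at least its value for $p=2$ at the same $\beta$, while $\mathbb EZ$ is the same. So it suffices to treat that model, whose strength is $\Gamma_2=2\Gamma/p\le3\log q$. There
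$$\Phi_0(r)=\beta^2\int_0^r\big[1-\psi_0(\Gamma_2s)-s\big]\,ds .$$
For $q$ above an absolute constant, (3.1) and (4.3) give $1-\psi_0(\Gamma_2s)\le s/10$ on $[0,0.6]$. So $\Phi_0\le0$ on that interval, and beyond it
$$\Phi_0(r)/\beta^2\le0.018+(r-0.6)-r^2/2<0.$$
For bounded $q$ and large $p$, we have $\Gamma_2\le1$, and the integrand is nonpositive by (3.1).

## Appendix B. The sampler: Proof of Theorem 2

By Section 4, all types of either the erasure or the symmetric process $Y$ are stable. In particular (A) holds. The algorithm simulates a version of $Y$ with continuous paths. From now on constants may depend on $p,q,\beta$, we use real arithmetic, and "w.h.p." means with $\mathbb P$-probability tending to one.

### B.1 Adding latents

Fix integers $K,T$. For $1\le k\le K$, let $\zeta_{ik}$ be the one-hot code of $Y_{k/K,i}$. Start from $U(0)=0$. During stage $k$, meaning $t\in[(k-1)T,kT]$, let
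$$dU_{ik}=\zeta_{ik}\,dt+dW_{ik},$$
and keep the other blocks of $U$ fixed.

Put $\mathcal L_a(u)=\mathbb E[e^{u\cdot\zeta_i}\mid x_i=v_a]$. Define $h(u)\in\mathbf 1^\perp$ by $h(u)\cdot v_a=\log\mathcal L_a(u)+\text{const}$. The posterior given $(G,U(t))$ is proportional to $e^{H(\sigma)+n\langle h,\sigma\rangle}$, where $h_i=h(U_i(t))$. Call its normalization $Z_h$ and its mean $m_t$. By the innovations theorem, during stage $k$,
$$dU_{ik}=D_k(m_{t,i},U_i)\,dt+dB_{ik},\qquad D_k(m,u)=\sum_ab_a(m)\,\nabla_{u_k}\log\mathcal L_a(u). \tag{B.1}$$
Here $B$ is a Brownian motion independent of $G$, and $b(m)$ denotes barycentric coordinates with respect to $(v_a)$. The maps $h$ and $D_k$ are Lipschitz.

**The types of $U$ are stable when $K,T$ are large.** Let $\pi$ and $\pi^k$ be the one-letter posteriors given $U_i(t)$ and $Y_{k/K,i}$. In stage $k$ the first observation is a degraded version of the second. It also reveals $Y_{(k-1)/K,i}$ with error probability $o_T(1)$, if $k\ge2$. So
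$$\mathbb E\|\pi-\pi^k\|_2^2=\mathbb E\|\pi^k\|_2^2-\mathbb E\|\pi\|_2^2\le\mathbb E\|\pi^k\|_2^2-\mathbb E\|\pi^{k-1}\|_2^2+o_T(1),$$
which is uniformly small. Stability is a weakly open condition and the path $(\Pi_t)$ is compact, so the claim follows.

Let $r_t$ be the unique zero of $g$ for the type of $U(t)$. It is continuous in $t$, and positive for $t>0$. By Proposition 3.1(ii), $|R|\to r_t$. In fact $R\to r_t$. Indeed, for $t>0$ the one-letter prior has nonzero mean with positive probability, so Lemma 3.2(iii) with the minus sign is strict at $r_t$. Taking conditional expectations, we obtain in probability
$$|m_t|^2\to r_t,\qquad\langle m_t,x\rangle\to r_t,\qquad|m_t-m_s|^2\to|r_t-r_s|. \tag{B.2}$$

### B.2 Local concavity

Let $\mathcal K$ be the convex hull of $\Omega$, and let $\operatorname{Ent}(m)$ be the average Shannon entropy of the vectors $b(m_i)$. With $r=r_t$, $\ell=\xi'(r)$ and $\alpha=\xi''(r)$, define
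$$\mathcal E(m)=\frac{H(m)}n+\langle h,m\rangle+\operatorname{Ent}(m),$$
$$F_t(m;h)=\mathcal E(m)-\frac{\alpha(1-r)}2\big(|m|^2-r\big)-\Lambda_t\big(|m|^2-r\big)^2 .$$

**Proposition B.1.** *There are $\rho_0,c>0$ and numbers $\Lambda_t\ge0$ with the following property. For each $t$ and $\delta>0$, w.h.p. $F_t(\cdot\,;h)$ is concave on $\{m\in\mathcal K:|m-m_t|\le\rho_0\}$, and on this set*
$$F_t(m;h)\le F_t(m_t;h)-c\,|m-m_t|^2+\delta .$$

*Proof.* With overwhelming probability, $|h|$ is bounded, and so are the first three derivatives of $H/n$ and $\tilde H/n$ on $\{|m|\le3\}$. The latter is the standard $O(\sqrt n)$ bound on the injective norm of a Gaussian tensor. In particular, $\mathcal E$ has a modulus of continuity that does not depend on $n$.

Let $\mathsf A(y)=\log\sum_ae^{y\cdot v_a}$. Under $\mathbb P_*$, with independent standard normals $z_i\in\mathbf 1^\perp$, put
$$y_i=h_i+\ell x_i+\sqrt\ell z_i,\qquad m_i^0=\nabla\mathsf A(y_i),\qquad\mathcal E_*=\mathbb E\mathsf A(y_i)+\xi(r)-r\ell .$$
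For $m$ in the relative interior of $\mathcal K$, let $\Sigma=\Sigma(m)$ be block diagonal, with $i$-th block the covariance of $v_a$ under $b(m_i)$. On $(\mathbf 1^\perp)^n$, the Hessian of $\operatorname{Ent}$ is $-\Sigma^{-1}\preceq-I$. Since $m_i^0$ is a posterior mean of $x_i$, at $m=m^0$ we have
$$\mathbb E\operatorname{Tr}\Sigma_i=1-r,\qquad\alpha\,\mathbb E\operatorname{Tr}\Sigma_i^2=\lambda<1. \tag{B.3}$$

**Step 1: the value at the posterior mean.** We claim that
$$\mathcal E(m_t)\ge\mathcal E_*-o_{\mathbb P}(1). \tag{B.4}$$
By (3.3), $\frac1n\log Z_h\to\mathcal E_*+\omega$, where $2\omega=\xi(1)-\xi(r)-(1-r)\ell$.

For $\sigma^1,\dots,\sigma^j\in\Omega$ with average $\bar\sigma$, let $V=\sum_aH(\sigma^a)-jH(\bar\sigma)$. If all pairwise overlaps equal $r$, then under $\mathbb P$,
$$\operatorname{Var}V/n=j\xi(1)+j(j-1)\xi(r)-j^2\xi\big(r+(1-r)/j\big)\le2j\omega .$$
Let $\mathcal R$ consist of the tuples whose overlaps lie in a neighborhood of $r$ so small that $\operatorname{Var}V/n\le2j\omega+2$. There are at most $(j+1)^{qn}$ possible averages, and each comes from at most $e^{jn\operatorname{Ent}(\bar\sigma)}$ tuples. By Markov's inequality, w.h.p.
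$$\sum_{\mathcal R}e^{V-jn\operatorname{Ent}(\bar\sigma)}\le(j+1)^{qn}e^{n(j\omega+2)}.$$

W.h.p., $j$ independent posterior samples lie in $\mathcal R$ and satisfy $|\bar\sigma-m_t|\le2/\sqrt j$ with conditional probability at least $1/2$. The posterior weight of a tuple is $Z_h^{-j}e^{V-jn\operatorname{Ent}(\bar\sigma)}e^{jn\mathcal E(\bar\sigma)}$. Hence one such tuple has
$$\mathcal E(\bar\sigma)\ge\frac1n\log Z_h-\omega-\frac{q\log(j+1)+3}j .$$
Taking $j$ large proves (B.4).

**Step 2: Gaussian comparison.** In Steps 2–4 we work under $\mathbb P_*$, and all bounds hold with overwhelming probability. They therefore transfer to $\mathbb P$.

Consider tuples $(w^a)$ with a fixed Gram matrix $(Q_{ab})$. Let $(z^a)$ be Gaussian vectors with i.i.d. coordinates, whose covariance across $a,b$ is $\xi'(Q_{ab})$. Convexity gives $\xi(Q_{ab})-\xi(s)\le\xi'(Q_{ab})(Q_{ab}-s)$. So $\sum_a\tilde H(w^a)/n$ has smaller increments than $\sum_a\langle z^a,w^a\rangle$.

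By Sudakov–Fernique, the expected suprema are ordered, also after a common deterministic function is added. Given $(x,h)$, both suprema concentrate at exponential speed. An overwhelming upper bound for the second therefore holds for the first, up to an arbitrarily small loss.

Let $\mathcal N_\rho=\{m\in\mathcal K:\ ||m|-\sqrt r|\le\rho,\ |\langle m,x\rangle-r|\le\rho\}$. Strong concavity of $\operatorname{Ent}$ and the law of large numbers give, on $\mathcal N_\rho$,
$$\sqrt\ell\langle z,m\rangle+\xi(\langle x,m\rangle)+\langle h,m\rangle+\operatorname{Ent}(m)\le\mathcal E_*-\tfrac12|m-m^0|^2+O(\rho^2). \tag{B.5}$$
All averages used here and below have sub-exponential terms, so they converge at exponential speed.

**Step 3: approximate stationarity.** For small $\rho$ and any $\Lambda_t\ge0$,
$$\sup_{\mathcal N_\rho}F_t\le\mathcal E_*+O(\rho^2). \tag{B.6}$$
If $r=0$, then $h=0$, $\mathcal E_*=\log q$ and $H(m)/n=O(|m|^2)$, so this is clear.

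If $r>0$, rescale $m$ inside $\tilde H$ so that $|m|^2$ lies on a grid of mesh $\rho^2$. Step 2 then replaces $\tilde H(m)/n$ by $\sqrt{\xi'(|m|^2)}\,\langle z,m\rangle+O(\rho^2)$. By Stein's lemma and (B.3), $\langle z,m\rangle=\sqrt\ell(1-r)+O(\rho+|m-m^0|)$. So the replacement equals
$$\sqrt\ell\langle z,m\rangle+\tfrac12\alpha(1-r)(|m|^2-r)+O\big(\rho^2+\rho|m-m^0|\big).$$
Together with (B.5), this gives (B.6).

**Step 4: the Hessian.** Let $\mathcal E''(m;u)$ be the second derivative in the direction $u\in(\mathbf 1^\perp)^n$, and put $c_0=(1-\lambda)(1-\sqrt\lambda)^2$. We claim that, for small $\eta$ and $\rho=\eta^3$,
$$\mathcal E(m)+\frac{\eta^2}2\big[\mathcal E''(m;u)-\alpha(1-r)\big]\le\mathcal E_*-\frac{c_0\eta^2}4 \tag{B.7}$$
for all interior $m\in\mathcal N_\rho$ and all $u$ with $|u|=1$ and $|\langle u,m\rangle|\le\rho$.

Choose $(\tilde m,\tilde u)$ within $O(\rho)$ of $(m,u)$, with $|\tilde m|^2=r$, $|\tilde u|=1$ and $\langle\tilde m,\tilde u\rangle=0$. By Taylor's formula, the terms of (B.7) that involve $\tilde H$ equal $\frac1{2n}\sum_\pm\tilde H(\tilde m\pm\eta\tilde u)+O(\eta^3)$.

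The two points $\tilde m\pm\eta\tilde u$ have Gram entries $r\pm\eta^2$. So $(z^++z^-)/2$ and $(z^+-z^-)/2$ are independent, with variances $\ell+O(\eta^4)$ and $\alpha\eta^2+O(\eta^6)$. Step 2 therefore replaces these terms by $\sqrt\ell\langle z,m\rangle+\eta^2\sqrt\alpha\langle z',u\rangle+O(\eta^3)$, where $z'$ is an independent standard normal vector. By (B.5), it remains to bound
$$\mathcal E_*-\tfrac12|m-m^0|^2+\tfrac{\eta^2}2\mathcal T+O(\eta^3),$$
$$\mathcal T=2\sqrt\alpha\langle z',u\rangle-\langle u,\Sigma^{-1}u\rangle+\alpha\langle u,x-m\rangle^2-\alpha(1-r).$$

Since $\mathcal T$ is bounded above, we may assume $|m-m^0|=O(\eta)$. The blocks of $\Sigma$ are bounded and Lipschitz in $m_i$. Truncating $z'$ and using (B.3), we have, up to errors that vanish with $\eta$,
$$\langle z',\Sigma z'\rangle\approx1-r,\quad\alpha|\Sigma z'|^2\approx\lambda,\quad\langle\Sigma z',x-m\rangle\approx0,\quad\alpha\langle x-m,\Sigma(x-m)\rangle\approx\lambda .$$
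Write $u=\sqrt\alpha\,\Sigma z'+w$, so that $|w|\ge1-\sqrt\lambda-o_\eta(1)$. Completing the square and applying Cauchy–Schwarz,
$$\begin{aligned}\mathcal T&=-\langle w,\Sigma^{-1}w\rangle+\alpha\langle w,x-m\rangle^2+o_\eta(1)\\&\le-(1-\lambda-o_\eta(1))\langle w,\Sigma^{-1}w\rangle+o_\eta(1)\le-c_0+o_\eta(1).\end{aligned}$$
This proves (B.7).

**Step 5: conclusion.** By (B.2) and (B.4), w.h.p. a small ball around $m_t$ lies in $\mathcal N_\rho$, and $\mathcal E\ge\mathcal E_*-c_0\eta^2/8$ on it. There (B.7) gives $\mathcal E''-\alpha(1-r)\le-c_0/4$ whenever $|\langle u,m\rangle|\le\rho$. For every unit $u$, $\mathcal E''$ is bounded above, and
$$F_t''(m;u)=\mathcal E''(m;u)-\alpha(1-r)-8\Lambda_t\langle m,u\rangle^2-4\Lambda_t(|m|^2-r).$$
Take $\Lambda_t$ large and then shrink the ball. We obtain $F_t''\le-c_0/8$ in all directions.

The Hessian does not depend on $h$ and is continuous in $r$. By (B.2), the same $\Lambda_t$ works for all nearby times, with half the radius and half the curvature. A finite cover of $[0,KT]$ gives $\rho_0\le1$ and $c>0$, independent of $t$, such that $F_t''\le-4c$ on the ball of radius $\rho_0$.

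Finally, for $m$ in this ball and small $s>0$, w.h.p. $m_t+s(m-m_t)\in\mathcal N_{2s}$. Strong concavity, (B.4) and (B.6) give
$$s\big[F_t(m)-F_t(m_t)\big]+2c\,s(1-s)|m-m_t|^2\le F_t\big(m_t+s(m-m_t)\big)-F_t(m_t)\le O(s^2).$$
Divide by $s$, and take $s$ small in terms of $t$ and $\delta$. ∎

### B.3 The algorithm

Fix a step $\delta$ with $T/\delta$ an integer, and start from $\hat U_0=0$ and $\hat m_0=0$. For $l=0,\dots,KT/\delta-1$:

1. Obtain $\hat U_{l+1}$ by an Euler step for (B.1), with the drift evaluated at $(\hat m_l,\hat U_l)$.
2. Let $\hat m_{l+1}$ maximize $F_{(l+1)\delta}(\cdot\,;h(\hat U_{l+1}))$, up to an additive error $\delta$, over $\{m\in\mathcal K:|m-\hat m_l|\le\rho_0/2\}$.

At the end, let $\hat x_i$ be the letter with the largest entry in the last block of $\hat U_i$. Step 2 uses the ellipsoid method for polynomially many iterations. It succeeds whenever the objective is concave on the feasible set.

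Drive the algorithm with the Brownian motion $B$ of (B.1). This couples $\hat x$ with $x$ given $G$. Let $D(t)$ be the true drift, and set
$$\mathcal D=\int_0^{KT}\big|D(t)-D(\delta\lfloor t/\delta\rfloor)\big|\,dt .$$
Within each stage, $D(t)$ is a martingale of norm at most one, so $\mathbb E\mathcal D\le K\sqrt{T\delta}$. For small $\delta$, the following hold together with probability at least $1-K\sqrt T\delta^{1/4}-o_n(1)$:

- $\mathcal D\le\delta^{1/4}$ and $|m_0|\le\sqrt\delta$.
- The conclusion of Proposition B.1 holds at every grid time.
- Posterior means at consecutive grid times differ by at most $\rho_0/4$.

Work on this event, and let $e_l=|\hat U_l-U(l\delta)|$. Suppose that $|\hat m_l-m_{l\delta}|\le\rho_0/4$. Then the feasible set in Step 2 contains $m_{(l+1)\delta}$ and lies in its ball of concavity. Changing $h$ only adds a linear term to $F$. So $\Delta=|\hat m_{l+1}-m_{(l+1)\delta}|$ satisfies $c\Delta^2\le C'e_{l+1}\Delta+2\delta$. Consequently, with $C''$ independent of $\delta$,
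$$|\hat m_{l+1}-m_{(l+1)\delta}|\le C''(e_{l+1}+\sqrt\delta),\qquad e_{l+1}\le\mathcal D+C''\delta\sum_{l'\le l}\big(e_{l'}+\sqrt\delta\big).$$
Gronwall's inequality gives $e_l=O(\delta^{1/4})$, which closes the induction when $\delta$ is small.

A wrong letter at site $i$ forces $\|\hat U_{iK}/T-\zeta_{iK}\|_2^2\ge1/2$. Also $\mathbb E\|U_{iK}(KT)/T-\zeta_{iK}\|_2^2\le(q+1)/T$. Hence
$$\limsup_n\mathbb E\,d(x,\hat x)\le\frac{4(q+1)}T+O(\delta^{1/4}).$$
Choosing $T$ large and then $\delta$ small proves Theorem 2. ∎
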